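# A short proof of the Adler–Shamir bound for convex programming problems with many constraints

Claude

*Autonomous unpublished manuscript*

We give a short proof that the randomized scheme of Adler and Shamir solves a convex program with $n$ constraints and $d$ variables in $O(d\log n)$ iterations on the average. The scheme is unchanged, and the assumptions follow from theirs: a set of at most $d+1$ constraints is known such that every subproblem containing it has a unique optimum, with at most $d$ tight constraints. The usual analysis bounds the number of successful iterations and, separately, the waiting time between them. We replace both parts by one inequality which holds in every iteration, and obtain the explicit bound $2d\log_2 n+2$. The running time bounds of Adler and Shamir follow.

*Key words:* Convex programming, linear programming, randomized algorithms, Clarkson's algorithm, potential function.

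## 1. Introduction

This paper concerns convex programs in which the number of constraints $n$ far exceeds the number of variables $d$. Adler and Shamir [1], extending Clarkson's algorithm for linear programming [5], solve such a program through a sequence of random subproblems with $O(d^2)$ constraints each. The constraints are sampled according to weights. If those violated by the optimum of the subproblem have small total weight, the iteration is called *successful* and their weights are doubled. The main theorem of [1] states that, under uniqueness and nondegeneracy assumptions, the expected number of iterations is $O(d\log n)$.

The proof in [1] develops a theory of optimality sets, with a tie-breaking rule for repeated constraints, in order to estimate the expected violated weight. Gärtner and Welzl [6] later obtained such estimates from a simple sampling lemma. The simplest analysis of the scheme known to us (see [8, Section 1.1] for a compact account) starts from that lemma and takes four further steps:

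1. Markov's inequality shows that an iteration succeeds with constant probability.
2. A pigeonhole argument bounds the weight of an optimal basis from below, after a given number of successes.
3. The total weight is bounded from above, and the two exponential growth rates are compared.
4. A waiting time argument converts the number of successes into a number of iterations.

Brise and Gärtner [3] avoid the first and last steps by changing the algorithm so that it always doubles. They still compare two growth rates, and then sum a tail estimate. Objois and Vladu [10] use a multiplicative weights bound, applied to solutions of small violated weight which a separate oracle has to supply.

We replace all four steps by one inequality, without changing the algorithm. Let $p$ be the fraction of the total weight that is violated in an iteration. We show that a nonnegative potential, initially at most $1+d\log_2 n$, decreases by at least $1-2dp$ in *every* iteration. Unsuccessful iterations need no analysis of their own, because the algorithm declares failure exactly when $1-2dp$ is negative. Since this bound is linear in $p$, only the mean of $p$ is needed. That mean is at most $1/(4d)$, and the theorem follows.

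The ingredients are known. Proposition 2.1 below is the segment argument of [1, Proposition 2.3]. Proposition 2.2 is the sampling lemma of [6], proved by backwards analysis [12]. Our potential is essentially the relative entropy used in the theory of multiplicative weights [2], and summing its expected decreases is the usual drift argument [7]. The contribution of this paper is inequality (2), which treats successful, unsuccessful and final iterations together, and the resulting proof of Theorem 3.1.

Section 2 states the assumptions and proves the two propositions. Section 3 describes the scheme and proves the main theorem. Section 4 derives the bounds for quadratic and linear programs, and Section 5 closes with some remarks.

## 2. The problem and two preliminary results

Let $f,g_1,\ldots,g_n:\mathbb R^d\to\mathbb R$ be convex, with $n\ge2$, and let $N=\{1,\ldots,n\}$. For $Q\subset N$ consider

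$$
(\mathrm P(Q))\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i\in Q.
$$

The problem to be solved is $\mathrm P(N)$. A set $S\subset N$ with $|S|\le d+1$ is given, and we call $Q$ *admissible* if $S\subset Q\subset N$ (containment is weak). We assume throughout:

**(B1)** For every admissible $Q$, the problem $\mathrm P(Q)$ has a unique optimal solution $x(Q)$.

**(B2)** For every admissible $Q$, the set $T_Q=\{i\in Q\mid g_i(x(Q))=0\}$ has at most $d$ elements.

These follow from the hypotheses of [1], where $\mathrm P(S)$ and $\mathrm P(N)$ have optimal solutions, and uniqueness and the bound on $|T_Q|$ are assumed whenever $\mathrm P(Q)$ has one. Only existence needs a comment. On the feasible region of $\mathrm P(S)$, one level set of $f$ is a single point, so all its level sets there are compact [11, Corollary 8.7.1]. As $\mathrm P(Q)$ is feasible, its minimum is attained. The tie-breaking rule of [1] is discussed in Section 5.

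Write $V_Q=\{i\in N\mid g_i(x(Q))>0\}$ for the set of violated constraints, and note that $V_Q\cap Q=\emptyset$. The first proposition says that if the optimum of a subproblem is infeasible for a larger problem, then it violates a tight constraint of that problem.

**Proposition 2.1.** *Let $Q\subset Q'$ be admissible. If $V_Q$ meets $Q'$, then it meets $T_{Q'}$.*

**Proof.** Put $x=x(Q)$ and $y=x(Q')$, and suppose that $x$ satisfies all constraints of $T_{Q'}$. By convexity, so does $z=(1-\lambda)y+\lambda x$ for $0<\lambda<1$. The other constraints of $Q'$ are strict at $y$, so $z$ satisfies them too when $\lambda$ is small. Since $Q\subset Q'$ we have $f(x)\le f(y)$, and hence $f(z)\le f(y)$. By (B1), $z=y$. Thus $x=y$, and $x$ violates no constraint of $Q'$. □

Now give each constraint $i$ a positive integer weight $w_i$, and let $W(A)=\sum_{i\in A}w_i$. Fill an urn with $w_i$ tickets labelled $i$ for each $i\in N-S$. An *$r$-sample* consists of $S$ together with the labels of $r$ tickets, drawn uniformly without replacement. This is the sampling rule of [1]. The second proposition bounds the expected violated weight.

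**Proposition 2.2.** *Let $m=W(N-S)$ and $r\le m$. If $Q$ is an $r$-sample, then*

$$
E\,W(V_Q)\le \frac{d\,(m-r)}{r+1}.\tag{1}
$$

**Proof.** If $r=m$, then $Q=N$ and $V_Q=\emptyset$. Otherwise draw one more ticket, let $j$ be its label, and put $Q'=Q\cup\{j\}$. All tickets with labels in $V_Q$ were still in the urn, so

$$
\Pr(j\in V_Q)=\frac{E\,W(V_Q)}{m-r}.
$$

If $j\in V_Q$, then $V_Q\cap Q'=\{j\}$, so $j\in T_{Q'}$ by Proposition 2.1. Moreover, no earlier ticket has the label $j$.

Condition on the unordered set of the $r+1$ tickets, which determines $Q'$. By (B2), at most $d$ of them carry a label which lies in $T_{Q'}$ and was drawn only once. Each of the $r+1$ tickets is equally likely to be the last, so $\Pr(j\in V_Q)\le d/(r+1)$. □

## 3. The randomized scheme and its analysis

We now recall the scheme of [1]. It uses a subroutine SOLVE, which returns $x(Q)$ for a given admissible $Q$. We may suppose that $|N-S|\ge4d^2+d$, since a smaller problem is passed directly to SOLVE.

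**Algorithm RANDOPT.**

*Step 1.* Put $r=4d^2+d$, and give every constraint the weight $w_i=1$.

*Step 2.* Draw an $r$-sample $Q$ with the current weights.

*Step 3.* Compute $x(Q)$ by SOLVE.

*Step 4.* Determine $V=V_Q$.

*Step 5.* If $V$ is empty, return $x(Q)$ and stop.

*Step 6.* If $W(V)\le W(N)/(2d)$, double $w_i$ for every $i\in V$. In either case, go back to Step 2.

The point returned is optimal for a relaxation of $\mathrm P(N)$ and feasible for $\mathrm P(N)$, so it is $x(N)$. An *iteration* is one pass starting at Step 2.

**Theorem 3.1.** *Under* (B1) *and* (B2), *the expected number of iterations of RANDOPT is at most $2d\log_2 n+2$.*

**Proof.** While the algorithm is running, let

$$
\Phi=1+\sum_{i\in T_N}\log_2\frac{W(N)}{w_i}\ \ge\ 1,
$$

and once it has stopped let $\Phi=0$. Denote by $\Phi_t$ the value after $t$ iterations, so that $\Phi_0\le1+d\log_2 n$.

Suppose that iteration $t$ is executed, and let $p=W(V)/W(N)$, computed before any doubling. We claim that

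$$
\Phi_{t-1}-\Phi_t\ \ge\ 1-2dp.\tag{2}
$$

(i) If the algorithm stops, the left side is at least $1$.

(ii) If it continues without doubling, the left side is zero. The right side is negative, since $p>1/(2d)$.

(iii) If it doubles, $W(N)$ is multiplied by $1+p$. This adds $\log_2(1+p)\le2p$ to each of the at most $d$ terms of the sum. By Proposition 2.1 with $Q'=N$, some $w_i$ with $i\in T_N$ is doubled, which subtracts $1$.

This proves (2). By (1), whatever the previous iterations were, the conditional expectation of $p$ is at most $d/(r+1)\le1/(4d)$. Hence, if $\tau$ is the number of iterations,

$$
E\,\Phi_{t-1}-E\,\Phi_t\ \ge\ \tfrac12\Pr(\tau\ge t).
$$

Summing over $t$ and using $\Phi_t\ge0$, we get $E\,\tau=\sum_{t\ge1}\Pr(\tau\ge t)\le2\Phi_0$. □

The running time now follows. As in [1], we use the unit-cost random access machine. Let $C_{\mathrm{SOLVE}}(k)$ bound the time of SOLVE on at most $k$ constraints, and let $C_{\mathrm{CHECK}}\ge1$ bound the time needed to test one constraint at a given point.

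**Theorem 3.2.** *Under* (B1) *and* (B2), *RANDOPT solves $\mathrm P(N)$ in expected time*

$$
O\bigl(d\log n\,[\,n\,C_{\mathrm{CHECK}}+C_{\mathrm{SOLVE}}(4d^2+2d+1)\,]\bigr).
$$

**Proof.** An iteration makes one call to SOLVE on at most $r+|S|\le4d^2+2d+1$ constraints, tests $n$ constraints, and updates at most $n$ weights. To draw the sample, number the tickets consecutively by label. A uniformly random set of $r$ ticket numbers can be generated in increasing order in $O(r)$ expected time [13], and one pass over the weights then finds their labels. Since $r\le n$, the expected cost of an iteration, given the past, is at most a constant times the expression in square brackets. Now apply Theorem 3.1. □

## 4. Complexity results for quadratic and linear programs

The concrete bounds of [1] are obtained by substituting a particular subroutine. Suppose that the constraints are linear, the objective is convex quadratic, and the input length is $L$. We use the path following method of Monteiro and Adler [9], with the same bounds as in [1]. On at most $k$ constraints, where $k\ge d$, it takes $O(\sqrt k\,L)$ major iterations and $O(k^3L)$ operations. If the objective is separable, it takes $O((kd^2+k^{3/2}d)L)$ operations.

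**Corollary 4.1.** *For such a problem satisfying* (B1) *and* (B2), *RANDOPT with this subroutine performs on the average $O(d^2(\log n)L)$ major iterations and $O(d\log n\,(nd+d^6L))$ operations. For a separable objective, and in particular for linear programming, the latter bound becomes $O(d\log n\,(nd+d^4L))$.*

**Proof.** Apply Theorems 3.1 and 3.2 with $k=4d^2+2d+1$ and $C_{\mathrm{CHECK}}=O(d)$. □

Preprocessing that enforces the assumptions for these problems is discussed in [1, Section 4]. It is independent of the analysis of the scheme.

## 5. Concluding remarks

1. In [1], weights are represented by identical copies of constraints, and ties are settled by index. There $T_Q$ retains only the highest numbered copy in $Q$ of each tight constraint. Also, $V_Q$ includes every $j\notin Q$ with $g_j(x(Q))=0$ that is numbered above all its copies in $Q$. The urn makes this rule unnecessary, but our results hold with these definitions too.

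   Indeed, the later proofs use only Proposition 2.1, $|T_Q|\le d$ and $V_Q\cap Q=\emptyset$, so it suffices to check that proposition. If $x(Q)$ is infeasible for $\mathrm P(Q')$, our proof, which does not use (B2), gives $j\in Q'$ with $g_j(x(Q'))=0<g_j(x(Q))$. Otherwise $x(Q)=x(Q')$, and we take any $j\in V_Q\cap Q'$. In both cases the highest numbered copy of $j$ in $Q'$ lies in $V_Q\cap T_{Q'}$. In particular, (1) with unit weights implies Theorem 2.6 of [1], whose bound is $d(m-r+1)/(r-d)$ for $r>d$.

2. Case (iii) in the proof of Theorem 3.1 does not use the condition $p\le1/(2d)$. The same proof therefore applies when the test in Step 6 is removed, as in the variant of Brise and Gärtner [3].

3. Assumption (B2) can be dropped by a standard use of Helly's theorem (compare [4]). For admissible $Q'$, let $K$ be the convex set of feasible points of $\mathrm P(S)$ with $f<f(x(Q'))$. The set $K$ and the sets $\{g_i\le0\}$, $i\in Q'-S$, have no common point, so some $d+1$ or fewer of them have none. One of these is $K$, since the others contain $x(Q')$. Thus $x(Q')=x(S\cup B)$ for some $B\subset Q'$ with $|B|\le d$.

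   If $Q\subset Q'$ is admissible and $x(Q)$ satisfies $B$, then $x(Q)$ is also optimal for $\mathrm P(S\cup B)$, so $x(Q)=x(Q')$. Hence Proposition 2.1 holds with a fixed choice of $B$ in place of each $T_{Q'}$, and Theorems 3.1 and 3.2 hold under (B1) alone.
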